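# On Identifying Undamped Spatiotemporal Fields with a Location and Time Unaware Mobile Sensor, Without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstruction guarantees for a mobile sensor that knows neither its location nor the time have relied on oversampling and on a known partial differential equation (PDE). This work keeps the sampling density fixed, however low, and lets the sensor keep moving through an undamped field. The field, in any dimension, is either bandlimited or periodic and Riemann integrable. The space-time steps are i.i.d. with an unknown probability density. The noise has zero mean, finite variance and an unknown law.

It is shown that, among systems satisfying a non-aliasing condition, one infinite record determines the field up to an affine change of coordinates. No PDE has to be known. If the step law has an exponential moment, the condition holds at all but countably many sampling densities. For spatially periodic fields in one space dimension, sampled by two independent renewal processes, space can also be separated from time. This is proved for bandlimited fields whose frequencies span the plane and generate a non-discrete group. Under a further generic condition, and up to an exchange of axes, it is also proved among time-periodic fields whose frequencies span the plane. Finally, for a known non-resonant set of excited modes and a known bound on the steps, $M$ readings give mean squared error $O(1/M)$, modulo symmetries, at all but countably many densities.

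## I. Introduction

Salgia and Kumar [1] considered a bandlimited field that obeys a known linear PDE. A sensor reads it at locations and times generated by two independent, unknown renewal processes. As the sampling density $n$ grows, the samples approach a regular grid on a straight line in space-time, and least squares on that grid has error $O(1/n)$.

This approach treats the randomness of the path as an error to be averaged away. It therefore needs a high density. It also needs the PDE, because along a straight line a wave $e^{j(kx+\omega t)}$ reveals only its Doppler-shifted frequency $\omega+vk$, where $v$ is the speed of the sensor. The question studied here is whether these two requirements belong to the problem or only to the method.

For undamped fields, the following results show that they belong to the method. In all three the density is fixed and may be far below the Nyquist rate. The steps are i.i.d. and have a probability density, and the laws of the steps and of the noise are unknown.

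1. A bandlimited field, or a periodic Riemann integrable field, is determined by its readings up to an affine change of space-time coordinates (Theorem 1). Uniqueness is within the class of systems that satisfy condition (C1) below.
2. With two independent renewal processes, and for two classes of spatially periodic fields, only the origin, unit and orientation of each axis are lost (Theorem 2). In the time-periodic class condition (C2) is also needed, and the axes may be exchanged. The sensor therefore learns the dispersion relation on the excited modes, up to units. A perfectly calibrated sensor moving at constant speed cannot do this.
3. If the excited frequencies and a bound on the steps are known, and condition (C3) holds, then $M$ readings give distortion $O(1/M)$ modulo the symmetries of the frequency set (Theorem 3).

For step laws with an exponential moment, the three conditions exclude only countably many densities. For (C3) this also requires distinct Doppler-shifted frequencies.

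*Prior Art:* Sampling at unknown renewal locations was introduced by Kumar [2], and extended to evolving fields in [1] and to correlated spacings in [3]. These works let the density tend to infinity. At a fixed density, Shapiro and Silverman [4] showed that additive random sampling can determine a power spectrum when the spacing law is known.

The closest results concern scenery reconstruction [5]. Matzinger and Lember [6] reconstruct a colouring of a cycle from a random walk whose step law is known and has distinct Fourier coefficients. That criterion was extended to finite abelian groups in [7], and to tori by Gross [8]. The use of higher-order correlations below follows these papers.

Three difficulties are new here. The step law is unknown, so its Fourier coefficients carry no frequency labels. These coefficients may coincide, with unbounded multiplicity. The frequencies of the field are also unknown, and need not lie on a lattice.

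The proofs use Ryabchenko's rigidity theorem for Cayley graphs [9], [10]. Lemma 6(a) is a version of Bourgain's theorem on quantum limits (see [11]), and its proof is modelled on the decomposition of Anantharaman and Macià [12]. Theorem 2(ii) adapts the idea of the Darmois–Skitovich theorem, and Theorem 3 uses Prony's method.

*Notation:* A space-time point is $z\in\mathbb R^D$. In the setting of [1], $D=2$ and $z=(x,t)$. The torus $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$ carries its uniform probability measure, and $e_\gamma(y)=e^{j\gamma\cdot y}$, with $j=\sqrt{-1}$. A bounded function also denotes the operator of multiplication by it. The trace and Hilbert–Schmidt norms of operators are $\|\cdot\|_1$ and $\|\cdot\|_2$. Primes mark a second system.

## II. Field, Sampling and Noise Models, and Distortion Criterion

### A. Field Model

The field $g$ is real, satisfies $|g|\le1$, and is not almost everywhere constant. It is of one of two types.

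- **Bandlimited:** $g(z)=\sum_\xi a(\xi)e^{j\xi\cdot z}$, a finite sum with arbitrary frequencies $\xi\in\mathbb R^D$.
- **Periodic:** $g$ is Riemann integrable and periodic under a full-rank lattice, with Fourier coefficients $a(\xi)$.

The first type includes every undamped field of [1], extended periodically in $x$. The second includes, for example, waves with sharp fronts on a ring.

Let $\Lambda=\{\xi\ne0:a(\xi)\ne0\}$, and let $\Gamma$ be the additive group it generates. Choose a basis of $\Gamma$ and make it the columns of a $D\times r$ matrix $\Xi$. We identify $\gamma\in\mathbb Z^r$ with the frequency $\Xi\gamma\in\Gamma$, and put $K=\ker\Xi\subset\mathbb R^r$. Then $K=0$ exactly when $\Gamma$ is discrete in $\mathbb R^D$. Almost everywhere,
$$g(z)=f(\Xi^Tz),\qquad f=\sum_{\gamma\in\Gamma}a(\gamma)e_\gamma\ \text{ on }\mathbb T^r,\qquad |f|\le 1 .$$
In the periodic case $f$ is obtained by averaging $g$ over the fibres of a map of tori. Averaging preserves upper and lower bounds by continuous functions, so $f$ is Riemann integrable. In the bandlimited case, $B_R$ denotes the set of sums of at most $R$ elements of $\Lambda$.

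### B. Distortion Criterion

For an invertible matrix $A$, define
$$\mathcal D_A[g',g]=\inf_{z_0}\sum_\xi\big|a'(A\xi)-e^{j\xi\cdot z_0}a(\xi)\big|^2 .$$
This is the space-time mean of $|g'(z)-g(A^Tz+z_0)|^2$, optimized over the origin. By Kronecker's theorem the infimum is unchanged if $e^{j\xi\cdot z_0}$ is replaced by an arbitrary character $\chi(\xi)$ of $\Gamma$.

A linear ambiguity cannot be avoided. The field $g(A^T\cdot)$ with steps $A^{-T}\Delta$ gives the same readings as $g$ with steps $\Delta$.

### C. Sampling Model

The sampling points are $Z_i=\Delta_1+\dots+\Delta_i$, where the steps are i.i.d. and have a probability density on $\mathbb R^D$. Let $\phi(\xi)=\mathbb E[e^{j\xi\cdot\Delta}]$. Because there is a density, $\phi$ vanishes at infinity and
$$1-|\phi(\xi)|\ge c\min(1,|\xi|^2)\quad\text{for some }c>0. \tag{1}$$
The *renewal model* is the case $D=2$, $\Delta=(X,N)$, where the distance $X$ and the interval $N$ are positive and independent.

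The following conditions will be used.

**(C1)** $\phi$ has no zero on $\Gamma$. There is a positive definite quadratic form $Q$ on $\mathbb R^D$ such that $\phi(\xi)=\phi(\eta)$ implies $Q(\xi)=Q(\eta)$ for $\xi,\eta\in\Gamma$.

**(C2)** (For $D=2$.) Let $\delta_1,\delta_2\in\Gamma$ be linearly independent. If the set of $\gamma\in\Gamma$ satisfying
$$\phi(\gamma)\phi(\gamma+\delta_1+\delta_2)=\phi(\gamma+\delta_1)\phi(\gamma+\delta_2) \tag{2}$$
contains a translate of every finite subset of $\Gamma$, then $\delta_1$ and $\delta_2$ lie on the coordinate axes.

**(C3)** $\phi$ has no zero on $\Gamma$, and it is injective on $\gamma+\Lambda$ for every $\gamma\in\Gamma$.

**Proposition 1.** *Let $\Delta=\Delta^0/n$, where $\Delta^0$ has a density and $\mathbb E[e^{c|\Delta^0|}]<\infty$ for some $c>0$. Outside a countable set of $n>0$, depending only on $\Gamma$ and the law of $\Delta^0$:*

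- *(C1) holds;*
- *(C2) holds in the renewal model;*
- *(C3) holds if the Doppler-shifted frequencies $\xi\cdot\mathbb E[\Delta^0]$, $\xi\in\Lambda$, are distinct.*

*Proof.* Consider $\phi(\xi)$, $\phi(\xi)-\phi(\eta)$, and the difference of the two sides of (2), with all arguments in $\Gamma$. These are countably many real-analytic functions of $s=1/n\in\mathbb R$. Discard the zeros of those that do not vanish identically. At a remaining density $\phi$ has no zero on $\Gamma$, and any of these identities that holds there holds for every $s$.

If $\phi(\xi)=\phi(\eta)$ for all $s$, then $\xi\cdot\Delta^0$ and $\eta\cdot\Delta^0$ have the same first two moments. This gives (C3), and it gives (C1) with $Q(\xi)=\mathbb E[(\xi\cdot\Delta^0)^2]$.

For (C2), write $\gamma=(k,\omega)$, $\delta_l=(k_l,\omega_l)$ and $\Delta^0=(X^0,N^0)$. Taking logarithms in (2) near $s=0$ gives
$$\nabla_{\delta_1}\nabla_{\delta_2}\big(\kappa_p(X^0)k^p+\kappa_p(N^0)\omega^p\big)=0,\qquad p\ge2,$$
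where $\kappa_p$ is the $p$th cumulant and $\nabla_\delta$ is the finite difference in $\gamma$. This polynomial vanishes on arbitrarily large planar grids, so it is zero. Its leading part gives
$$\kappa_p(X^0)k_1k_2\,k^{p-2}+\kappa_p(N^0)\omega_1\omega_2\,\omega^{p-2}\equiv0 .$$
The variable $N^0$ is positive and has a density, so it is not Gaussian. Hence $\kappa_p(N^0)\neq0$ for some $p\ge3$, and $\omega_1\omega_2=0$. The case $p=2$ then gives $k_1k_2=0$. ∎

### D. Measurement Noise Model

The readings are $Y_i=g(Z_i)+W_i$. The $W_i$ are i.i.d. and independent of the steps, with zero mean and finite variance $\sigma^2$. A *system* consists of a field, a step law and a noise law. Its *record* is the ordered sequence $(Y_i)_{i\ge1}$, and nothing else is observed.

## III. Field Recovery from the Obtained Samples

The first step is to remove the noise. For a list $m=(m_1,\dots,m_p)$ of positive integers, with $p\ge0$ and sum $q=|m|$, use $M$ readings to form
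$$\hat c_m=\frac1{M-q}\sum_{i=1}^{M-q}Y_iY_{i+m_1}Y_{i+m_1+m_2}\cdots Y_{i+q}.$$
Set $\hat c_m=0$ if $q>M/2$. Let $Ph(y)=\mathbb E[h(y+\Xi^T\Delta)]$, so that $Pe_\gamma=\phi(\gamma)e_\gamma$. The *moments* of the system are
$$c_m=\langle fP^{m_1}f\cdots P^{m_p}f\,1,\,1\rangle . \tag{3}$$
For a bandlimited field, let $\epsilon_q$ be the minimum of $1$ and the lengths in $\mathbb R^D$ of the nonzero frequencies in $B_{q+1}$.

**Lemma 1.** *$\mathbb E|\hat c_m-c_m|^2\le C_m/M$. For a bandlimited field one can take $C_m=C^{q+1}\epsilon_q^{-2}$, with $C$ independent of $m$.*

*Proof.* If $q>M/2$, the squared error is at most $1\le 2q/M$. Otherwise let $V_i$ be the $i$th product minus $c_m$. The noise terms in one product are independent, so $\mathbb E[V_i^2]\le4(1+\sigma^2)^{q+1}$.

Put $h=fP^{m_1}\cdots P^{m_p}f\,1$. For $l\geq1$, the mean of $V_{i+q+l}$ given everything up to index $i+q$ is $(P^lh-c_m)(\Xi^TZ_{i+q})$. For a bandlimited field, (1) bounds this by $(\sum|a(\xi)|)^{p+1}(1-c\epsilon_q^2)^l$. For a periodic field it also decays geometrically, because some convolution power of the step density on $\mathbb T^r$ is bounded below. Summing $\mathbb E[V_iV_{i'}]$ proves the claim. ∎

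By the Borel–Cantelli lemma, $\hat c_m\to c_m$ almost surely along the squares $M=1,4,9,\dots$. So one record determines all the moments, and systems with different moments have mutually singular record laws.

The next lemma is the usual uniqueness argument for minimal realizations. Let $E_\lambda$ be the orthogonal projection onto the closed span of $\{e_\gamma:\phi(\gamma)=\lambda\}$.

**Lemma 2.** *Suppose two systems have the same moments, and $\phi,\phi'$ have no zeros on $\Gamma,\Gamma'$. Then there is a partial isometry $U:L^2(\mathbb T^r)\to L^2(\mathbb T^{r'})$ with*
$$U1=1,\qquad Uf=f'U,\qquad UE_\lambda=E'_\lambda U\ \text{ for all }\lambda .$$
*If one field is bandlimited, so is the other (almost everywhere). When both are bandlimited, the step laws need not have densities.*

*Proof.* Fix $p$. Only the values of $\phi$ on $B_p$ enter (3) in the bandlimited case. In either case, the relevant values of $\phi$ and $\phi'$ are nonzero and accumulate at most at $0$. By Runge's theorem, the indicator of any one value is a uniform limit, on these values, of polynomials without constant term. So the numbers $\langle fE_{\lambda_1}f\cdots E_{\lambda_p}f1,1\rangle$ agree for the two systems.

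Inserting $I=\sum_\lambda E_\lambda$ where needed gives $\langle w1,1\rangle=\langle w'1,1\rangle$ for every word $w$ in $f$ and the $E_\lambda$. These letters are self-adjoint. Hence $w1\mapsto w'1$ extends to an isometry between the closed spans, and both spans are reducing subspaces. Extend it by zero to obtain $U$.

Finally, $\|E_\lambda f1\|=\|E'_\lambda f'1\|$, and each level set of $\phi$ or $\phi'$ contains finitely many points of $\Lambda$ or $\Lambda'$. So $\Lambda$ is finite if and only if $\Lambda'$ is. ∎

Write $U(\gamma',\gamma)=\langle Ue_\gamma,e_{\gamma'}\rangle$. This entry vanishes unless $\phi'(\gamma')=\phi(\gamma)$. For a matrix $T$, the relation $Tf=f'T$ reads
$$\sum_\beta T(\beta',\beta)\,a(\beta-\alpha)=\sum_{\alpha'}a'(\beta'-\alpha')\,T(\alpha',\alpha). \tag{4}$$

A *congruence* is a unitary map $e_\gamma\mapsto\chi(\gamma)e_{\theta\gamma}$, where $\theta:\Gamma\to\Gamma'$ is a group isomorphism, $\chi$ is a character, and $a'(\theta\gamma)=\chi(\gamma)a(\gamma)$. Since $\theta$ determines $\chi$, the congruence is also called $\theta$. For small $\epsilon>0$, the finite sets $\{\gamma\ne0:|a(\gamma)|\ge\epsilon\}$ and $\{\gamma'\neq0:|a'(\gamma')|\ge\epsilon\}$ generate the two groups. A congruence maps one set onto the other, so there are finitely many congruences.

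A congruence is *linear* if $\theta K=K'$. It is then the restriction of an invertible matrix $A$ acting on frequencies in $\mathbb R^D$, and $\mathcal D_A[g',g]=0$.

The following theorem of Ryabchenko is used ([9]; see [10, Proposition 2.1]). *An isomorphism between Cayley graphs of torsion-free abelian groups, with finite symmetric generating sets, is a group isomorphism followed by a translation.*

**Lemma 3.** *Suppose $T$ satisfies (4), has at most one nonzero entry in each row and column, and has $T(0,0)=1$. Then $T$ is a congruence.*

*Proof.* Suppose $T(\beta',\beta)\ne0$ and $\beta-\alpha\in\Lambda$. The left side of (4) is then nonzero. So column $\alpha$ has a nonzero entry, and
$$T(\beta',\beta)\,a(\beta-\alpha)=a'(\beta'-\alpha')\,T(\alpha',\alpha). \tag{5}$$
The same argument applies to rows. Since $\Lambda$ and $\Lambda'$ generate the groups, $T$ is supported on the graph of a bijection $\theta$ with $\theta0=0$.

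Put $\chi(\alpha)=T(\theta\alpha,\alpha)$. Then (4) says $\chi(\beta)a(\beta-\alpha)=a'(\theta\beta-\theta\alpha)\chi(\alpha)$. Exchanging $\alpha$ and $\beta$, and using that both fields are real, gives $|\chi|=1$ and $|a'(\theta\beta-\theta\alpha)|=|a(\beta-\alpha)|$. Ryabchenko's theorem, applied to the finite generating sets above, shows that $\theta$ is a group isomorphism. For $\xi\in\Lambda$ we now have $\chi(\alpha+\xi)/\chi(\alpha)=a'(\theta\xi)/a(\xi)=\chi(\xi)$. So $\chi$ is a character. ∎

If $\phi$ and $\phi'$ were injective, Lemma 3 would apply to $U$ itself. Under (C1), $U$ can mix many frequencies. The key fact is that, far from the origin, $U$ looks locally like a congruence.

Let $\mathcal I$ be the set of congruences from $f$ to $f'$, and $\mathcal S$ the group of congruences from $f$ to itself. Call $\gamma$ *free* if only the identity of $\mathcal S$ fixes it.

**Proposition 2.** *Suppose two systems satisfy (C1) and have the same moments.*

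*(a) There is a congruence $\theta$ with the following property. For every finite $\Omega\subset\Gamma$ there are $\gamma,\gamma'$ such that $\phi'(\gamma'+\theta\alpha)=\phi(\gamma+\alpha)$ for all $\alpha\in \Omega$.*

*(b) If the fields are bandlimited, then for every free $\gamma$,*
$$\{\phi(\theta\gamma):\theta\in\mathcal S\}=\{\phi'(\theta\gamma):\theta\in\mathcal I\}. \tag{6}$$

Appendix A proves this for bandlimited fields, and Appendix B for periodic fields. The main results can now be stated.

**Theorem 1.** *Consider two systems of Section II that satisfy (C1). Their frequencies, step laws and noise laws may all differ. If they have the same moments, and in particular if their record laws are not mutually singular, then $\mathcal D_A[g',g]=0$ for some invertible matrix $A$. Within this class, one record therefore determines the field almost surely, up to an affine change of coordinates in the sense of Section II-B.*

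*Proof.* A congruence exists by Proposition 2(a), and a linear one has to be found. If the fields are not bandlimited, then $K=K'=0$ and every congruence is linear. Assume that they are bandlimited.

Let $v\in K$. By Dirichlet's approximation theorem there are $\tau_i\to\infty$ and $s_i\in\mathbb Z^r$ with
$$s_i-\tau_iv\to0,\quad\text{and hence}\quad \Xi s_i\to0. \tag{7}$$
The points that are not free lie in fewer than $|\mathcal S|$ hyperplanes. These cannot cover any translate of a fixed, sufficiently large cube of $\mathbb Z^r$. So, along a subsequence, $\gamma+s_i$ is free for one fixed $\gamma$.

By (6), along a further subsequence there is one $\theta\in\mathcal I$ with
$$\phi'(\theta(\gamma+s_i))=\phi(\gamma+s_i)\to\phi(\gamma)\ne0 .$$
Since $\phi'$ vanishes at infinity, $\Xi'\theta s_i$ is bounded. Dividing by $\tau_i$ gives $\theta v\in K'$.

Thus $K$ is covered by the finitely many subspaces $\theta^{-1}K'$, and so it lies in one of them. By symmetry $\dim K'\le\dim K$. Hence $\theta K=K'$ for that $\theta$. ∎

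**Theorem 2.** *In Theorem 1, suppose both systems follow the renewal model, both fields are periodic in $x$, and $\Lambda$ spans $\mathbb R^2$. The periods need not be known.*

*(i) If $g$ is bandlimited and $\Gamma$ is not discrete, then $A$ can be chosen diagonal.*

*(ii) If both fields are also periodic in $t$ and (C2) holds, then $A$ can be chosen diagonal or antidiagonal.*

*Proof.* (i) By Theorem 1, $\Gamma'$ also spans $\mathbb R^2$ and is not discrete. After rescaling $x$ in each system, both groups have closure $\mathbb Z\times\mathbb R$. Every linear congruence therefore has the form
$$(k,\omega)\mapsto(\pm k,\ c\,\omega+bk),\qquad c\neq0 .$$
Let $\mathcal S_0$ and $\mathcal I_0$ be the linear members of $\mathcal S$ and $\mathcal I$. We claim that for all real $\omega$,
$$\max_{A\in\mathcal S_0}|\phi(A(1,\omega))|=\max_{A\in\mathcal I_0}|\phi'(A(1,\omega))|. \tag{8}$$

By continuity, we may omit the finitely many $\omega$ for which a nontrivial member of $\mathcal S_0$ fixes $(1,\omega)$. Choose $v\in K$ that no nonlinear member of $\mathcal S$ or $\mathcal I$ maps into the corresponding kernel. This excludes only finitely many proper subspaces of $K$.

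Choose $\tilde\gamma_i\in\mathbb Z^r$ with $\Xi\tilde\gamma_i\to(1,\omega)$. Take $s_i$ as in (7), with $\tau_i/(1+|\tilde\gamma_i|)\to\infty$, and put $\gamma_i=\tilde\gamma_i+s_i$. As frequencies in $\mathbb R^2$, the $\gamma_i$ tend to $(1,\omega)$, while their images under every nonlinear congruence tend to infinity. So $\gamma_i$ is eventually free, and (6) gives (8) in the limit.

Write $\phi(k,\omega)=\phi_X(k)\phi_N(\omega)$, and similarly for $\phi'$. The left side of (8) attains its supremum $|\phi_X(1)|>0$ at $\omega=0$. The right side equals
$$|\phi_{X'}(1)|\max_{A\in\mathcal I_0}|\phi_{N'}(c_A\omega+b_A)| .$$
It attains its supremum only where $c_A\omega+b_A=0$ for some $A$. Hence some $A\in\mathcal I_0$ has $b_A=0$.

(ii) Both groups are lattices in $\mathbb R^2$, so the congruence $\theta$ of Proposition 2(a) is linear. The lattice $\Gamma'$ contains nonzero vectors $\delta_1',\delta_2'$ on the two axes. By independence, $\phi'$ satisfies (2) for this pair at every point. By Proposition 2(a), $\phi$ satisfies (2) with $\delta_l=\theta^{-1}\delta_l'$ on a translate of every finite set. By (C2), $\theta$ maps the pair of axes to itself. ∎

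For a rate of convergence, suppose that $\Lambda$ is finite and known. This is the case when the PDE and the bandwidth are known and all the modes are excited. Suppose also that $|\Delta|\le L$ for a known $L$.

Let $\Theta$ be the compact set of pairs $(a',\mu')$ in which $a'$ is supported on $\Lambda\cup\{0\}$ and defines a real field bounded by $1$, and $\mu'$ is any probability measure on the closed ball of radius $L$. Formula (3) defines moments $c_m(a',\mu')$ that are continuous on $\Theta$ and bounded by $1$. Put
$$\|c\|_*^2=\sum_m\frac{\epsilon_{|m|}^2}{|m|!}\,|c_m|^2 .$$
The estimate $\hat G$ is the field of a measurably chosen minimizer of $\|\hat c-c(a',\mu')\|_*$ over $\Theta$.

**Theorem 3.** *Suppose $g$ is bandlimited with known frequency set $\Lambda$, the steps have a density supported in the ball of known radius $L$, and (C3) holds. Then*
$$\mathbb E\Big[\min_{A:\,A\Lambda=\Lambda}\mathcal D_A[\hat G,g]\Big]\le\frac{C'}{M},$$
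*where $C'$ depends on the field, the step law, $L$ and $\sigma^2$, but not on $M$.*

*Proof.* At most $2^q$ lists have $|m|=q$, so Lemma 1 gives $\mathbb E\|\hat c-c\|_*^2=O(1/M)$. The moments of the minimizer are within $2\|\hat c-c\|_*$ of $c$. It is therefore enough to prove
$$\min_{A\Lambda=\Lambda}\mathcal D_A[g',g]\le C\,\|c(a',\mu')-c\|_*^2\quad\text{on }\Theta. \tag{9}$$

The moments of $f_0=f-a(0)$ are polynomials in finitely many $c_m$. They equal
$$\sum a(-\gamma_1)a(\gamma_1-\gamma_2)\cdots a(\gamma_p)\ \prod_{l=1}^p\phi(\gamma_l)^{m_l}, \tag{10}$$
where the sum runs over closed walks $0,\gamma_1,\dots,\gamma_p,0$ with steps in $\Lambda$. Call the product of amplitudes the *weight* of a walk, and $(\phi(\gamma_l))_{l\le p}$ its *node*. By (C3), different walks have different nodes, and no coordinate of a node is zero. For such nodes $\lambda$, the sequences $m\mapsto\lambda^m$ and $m\mapsto m_l\lambda^m$ are linearly independent.

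*Equal moments.* Suppose $c(a',\mu')=c$. The primed sum (10) has the same number of terms as the unprimed one. By linear independence, all its weights are nonzero, and its nodes are distinct and have nonzero coordinates. So $a'\neq0$ on $\Lambda$ and $\phi'\neq0$ on $\Gamma$. Comparing two walks that differ only in a detour $\gamma,\gamma+\xi,\gamma$ shows that $\phi'$ satisfies (C3).

Take $U$ from Lemma 2. For any walk $0,\gamma_1,\dots,\gamma_p$, the vector $E_{\phi(\gamma_p)}f_0\cdots E_{\phi(\gamma_1)}f_01$ is a nonzero multiple of $e_{\gamma_p}$. The same word in the primed system gives a multiple of a single exponential. So each column of $U$, and by symmetry each row, has at most one nonzero entry. By Lemma 3, $U$ is a congruence $(\theta,\chi)$, and $\phi'\circ\theta=\phi$.

For $v\in K$ and $s_i$ as in (7), $\phi(\theta^{-1}s_i)=\phi'(s_i)\to1$. Hence $\Xi\theta^{-1}s_i$ is bounded, and $\theta^{-1}v\in K$. So $\theta$ is linear, and its matrix satisfies $A\Lambda=\Lambda$.

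*Nearly equal moments.* Suppose (9) fails. Then there are $(a_i,\mu_i)\in\Theta$ whose distortion exceeds $i\eta_i^2$, where $\eta_i=\|c(a_i,\mu_i)-c\|_*$. The distortion is bounded, so $\eta_i\to0$. A subsequence converges to a pair with moments $c$, to which the previous step attaches $A$ and $\chi$.

Replace $a_i(\xi)$ by $\overline{\chi(\xi)}a_i(A\xi)$, and $\phi_i$ by $\phi_i\circ A$. This changes neither the moments nor the minimal distortion. Now $a_i\to a$ and $\phi_i\to\phi$ on $\Gamma$.

For each $p$, linear independence shows that finitely many of the sums (10) have an injective derivative with respect to the weights and nodes. So the weight of each fixed closed walk changes by $O(\eta_i)$. Write $a_i=ae^{u_i}$ on $\Lambda$, with $u_i\to0$. Then $\sum_lu_i(\xi_l)=O(\eta_i)$ for each fixed relation $\sum_l\xi_l=0$ among elements of $\Lambda$.

The functions annihilated by all these relations are the restrictions of homomorphisms $\Gamma\to\mathbb C$, and finitely many relations suffice to define this space. Thus $u_i=h_i+O(\eta_i)$ for homomorphisms $h_i$. The relations $\xi+(-\xi)=0$ give $\operatorname{Re}u_i=O(\eta_i)$. Also $a_i(0)-a(0)=O(\eta_i)$. The character $e^{j\operatorname{Im}h_i}$ therefore gives distortion $O(\eta_i^2)$, a contradiction. ∎

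The order $1/M$ cannot be improved uniformly. With Gaussian noise and $\sup|g|<1$, the fields $g$ and $g+\sigma/\sqrt M$ give $M$ readings at Kullback–Leibler divergence $1/2$, even if all the $Z_i$ are revealed. By Le Cam's two-point bound, every estimator has expected distortion at least $c\sigma^2/M$ on one of them.

## IV. Examples and Limitations

*Laws with no exceptional density.* Every nondegenerate Gaussian step law satisfies (C1), with or without drift, because $|\phi|$ determines the covariance form. So do two independent Poisson processes. In suitable units they have $1/\phi=1-k\omega-j(k+\omega)$, which determines $k^2+\omega^2$.

*Exceptional densities do occur.* Let a static field have period $1$, and let $X$ be uniform on $(0,1)$. The readings are then i.i.d., and the variation of the field cannot be told apart from noise.

*Learning a dispersion relation.* For $g_{tt}=g_{xx}-g$ on a ring of length $2\pi$, the frequencies are $(k,\pm\sqrt{1+k^2})$. Suppose the field is bandlimited and all modes with $|k|\le1$ are excited. Then $\Gamma$ contains $(0,1)$ and $(0,2\sqrt2)$, so it is not discrete. Under (C1), Theorem 2(i) recovers all ratios of wavenumbers and all ratios of temporal frequencies. A sensor moving at constant speed $v$ cannot do so, because each mode can be moved along its line $\omega+vk=\text{const}$ without changing any reading.

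*The case left out of Theorem 2.* If $\Gamma$ is discrete and the temporal frequencies are incommensurate, the field is periodic in time only in a moving frame. For such fields only Theorem 1 is proved. This case does not arise when $\Lambda$ is symmetric under $\omega\mapsto-\omega$, since then $(0,2\omega)\in\Gamma$ for every $(k,\omega)\in\Lambda$.

*Resonance.* If two modes have the same Doppler-shifted frequency, the least-squares matrix of [1] has two equal columns. Theorems 1 and 2 allow such resonances.

*Damped modes.* In the renewal model, add to $g$ a transient bounded by $Ce^{-ct}$. Its values along the path are summable in expectation, so the limits of the $\hat c_m$ do not change. Theorems 1 and 2 then still identify the undamped part. Under Gaussian noise the transient is a square-summable shift, which replaces the record law by an equivalent one. It therefore cannot be determined with certainty from one record at a fixed density, even with known locations and times.

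## V. Conclusions

For undamped fields that are bandlimited, or periodic and Riemann integrable, a location and time unaware sensor needs neither oversampling nor a known PDE. Among systems satisfying the generic condition (C1), one record determines the field up to an affine map. In the two cases of Theorem 2, independence of the renewal processes also separates space from time. With known frequencies, bounded steps and (C3), the error is $O(1/M)$ modulo symmetries.

The constant in that rate is not explicit and may be large at low densities, and the estimator is not claimed to be computationally efficient. Efficient algorithms, and rates for unknown frequencies, remain open.

## Appendix A

This appendix proves Proposition 2 for bandlimited fields. Let $U$ be as in Lemma 2. Call $\gamma\in\Gamma$ *$R$-good* if $\phi$ is injective on $\gamma+B_R$, and define $R$-good points of $\Gamma'$ in the same way.

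By (C1), a point that is not $R$-good satisfies $Q(\gamma+\alpha)=Q(\gamma+\beta)$ for some distinct $\alpha,\beta\in B_R$. This is a nontrivial affine equation in $\gamma$. So such points lie in finitely many affine hyperplanes of $\mathbb R^r$.

The first lemma uses the idea of asymptotic velocity from scattering theory. Multiplication by $e^{j\tau f}$ drives Fourier mass away from every hyperplane.

**Lemma 4.** *Let $C$ be a bounded operator with $Cf=f'C$. If, for some $R$, $C(\gamma',\gamma)=0$ whenever $\gamma$ and $\gamma'$ are both $R$-good, then $C=0$.*

*Proof.* Fix $\alpha$ and put $u_\tau=e^{j\tau f}e_\alpha$. Place mass $|\langle u_\tau,e_\gamma\rangle|^2$ at each point $\gamma/\tau$. This probability measure has characteristic function
$$w\mapsto e^{j\alpha\cdot w/\tau}\int e^{j\tau(f(y+w/\tau)-f(y))}dy\ \longrightarrow\ \int e^{jw\cdot\nabla f(y)}dy\qquad(\tau\to\infty).$$
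So it converges weakly to the law of $\nabla f$. For $v\neq0$, the function $v\cdot\nabla f$ is a nonzero trigonometric polynomial, because $\Lambda$ spans $\mathbb R^r$. The limit law therefore gives no mass to any hyperplane through the origin.

It follows that the Fourier mass of $u_\tau$ on any fixed affine hyperplane tends to $0$. The same holds for $u'_\tau=e^{j\tau f'}e_{\alpha'}$. Hence $C(\alpha',\alpha)=\langle Cu_\tau,u'_\tau\rangle\to0$. ∎

**Lemma 5.** *For every $\varrho$ there is an $R$ with the following property. If $\gamma,\gamma'$ are $R$-good and $U(\gamma',\gamma)\ne0$, then some congruence $(\theta,\chi)$ satisfies*
$$U(\gamma'+\theta\alpha,\gamma+\alpha)=\chi(\alpha)\,U(\gamma',\gamma)\qquad(\alpha\in B_\varrho).$$

*Proof.* Suppose there are counterexamples $(\gamma'_R,\gamma_R)$ for all $R$, and put
$$T_R(\alpha',\alpha)=U(\gamma_R'+\alpha',\gamma_R+\alpha)/U(\gamma_R',\gamma_R).$$
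This matrix satisfies (4) and $T_R(0,0)=1$. Within $B'_R\times B_R$ it has at most one nonzero entry in each row and column.

For $\beta'\in B'_{R-1}$ and $\alpha\in B_{R-1}$, equation (4) involves only entries in this window. So (5) can be applied step by step from the origin. It shows that for $l\le R-2$, each column $\alpha\in B_l$ has a nonzero entry in a row of $B'_l$. That entry is a product of at most $l$ ratios of Fourier coefficients.

Hence each fixed entry of $T_R$ takes finitely many values for large $R$. Along a subsequence, every entry is eventually constant. The limit is a congruence by Lemma 3, which contradicts the choice of the counterexamples. ∎

*Proof of Proposition 2(a).* Since $U\ne0$, Lemma 4 provides, for every $R$, a pair of $R$-good points with $U(\gamma',\gamma)\ne0$. Apply Lemma 5 for each $\varrho$. There are finitely many congruences, so one of them serves for arbitrarily large $\varrho$. Nonzero entries of $U$ join points at which $\phi'=\phi$, and the claim follows. ∎

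*Proof of Proposition 2(b).* Fix a free $\gamma\in B_\varrho$, and put
$$h=\sum_{T\in\mathcal S}Te_\gamma,\qquad h'=\sum_{T\in\mathcal I}Te_\gamma .$$
Every congruence $(\theta,\chi)\in\mathcal I$ maps $h$ to $h'$. That is, $\hat h'(\theta s)=\chi(s)\hat h(s)$ for all $s$. The operator $C=Uh-h'U$ satisfies $Cf=f'C$, and
$$C(\beta',\alpha)=\sum_sU(\beta',\alpha+s)\hat h(s)-\sum_{s'}\hat h'(s')U(\beta'-s',\alpha).$$

Take $R$ from Lemma 5, and let $\alpha,\beta'$ be $(R+\varrho)$-good. Each of the two sums has at most one nonzero term. Suppose the term $s$ of the first is nonzero. Lemma 5 at $(\beta',\alpha+s)$ gives
$$U(\beta'-\theta s,\alpha)=\chi(-s)\,U(\beta',\alpha+s),$$
so the term $s'=\theta s$ of the second sum cancels it. In the same way, a nonzero term of the second sum is cancelled by a term of the first. By Lemma 4, $C=0$.

Applying $C$ to the constant $1$ shows that $U$ maps the vector $h$ to $h'$. These vectors have equal norms, so $h$ lies in the subspace on which $U$ is isometric. That subspace is invariant under $E_\lambda$. Hence $\|E_\lambda h\|=\|E'_\lambda h'\|$ for all $\lambda$. Since $\gamma$ is free, no terms cancel in $h$ or $h'$, and (6) follows. ∎

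## Appendix B

This appendix proves Proposition 2(a) for periodic fields. Here $Q$ is positive definite on $\mathbb R^r$. The function $f$ may be an indicator, so the argument of Lemma 4 is not available. Its role is taken by matrices that almost commute with $f$.

A *shell state* is a finitely supported positive semidefinite matrix $\rho$ on $\Gamma$, of trace one, with $\rho(\alpha,\beta)=0$ unless $Q(\alpha)=Q(\beta)$. Its density is $\psi=\sum\rho(\alpha,\beta)e_{\alpha-\beta}\ge0$, and $\operatorname{tr}(h\rho)=\int h\psi$ for bounded $h$. A *flat* is a nonempty intersection of $\Gamma=\mathbb Z^r$ with an affine subspace. Each flat $H$ is a coset of a subgroup $\Gamma_H$. Let $f_\ell$ denote the Fejér means of $f$.

**Lemma 6.** *Every sequence of shell states $\rho_i$ has a subsequence along which the following hold.*

*(a) The measures $\psi_i\,dy$ converge weakly to an absolutely continuous measure. Consequently*
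$$\lim_{\ell\to\infty}\lim_{i\to\infty}\|(f-f_\ell)\rho_i^{1/2}\|_2=0 . \tag{11}$$

*(b) If $\|[f,\rho_i^{1/2}]\|_2\to0$, then $\sum_{\gamma\in G}\rho_i(\gamma,\gamma)\to0$ for every flat $G\neq\Gamma$.*

*Proof.* Give the countable set $\mathcal F$ of flats the topology generated by the sets $\{H:H\subset G\}$, $G\in\mathcal F$, and their complements. This space is metrizable. It is also compact: given a sequence, take a flat of least dimension containing infinitely many terms, and those terms converge to it. Points of $\Gamma$ are flats, and translations act on $\mathcal F$ by homeomorphisms.

For $\delta\in\Gamma$, place mass $\rho_i(\gamma+\delta,\gamma)$ at each point $\gamma$. These complex measures on $\mathcal F$ have total variation at most $1$. Pass to a subsequence along which they converge weakly, for every $\delta$, to measures $\nu_\delta$. Define
$$\rho^H(\alpha,\beta)=\nu_{\alpha-\beta}(\{H+\beta\})=\lim_{O\downarrow H}\lim_{i}\sum_{\gamma\in O}\rho_i(\gamma+\alpha,\gamma+\beta),$$
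where $O$ runs through a decreasing base of clopen neighbourhoods of $H$. The matrix $\rho^H$ is positive semidefinite.

Write $\alpha\sim_H\beta$ if $Q(\gamma+\alpha)=Q(\gamma+\beta)$ for all $\gamma\in H$. If this fails, some neighbourhood of $H$ contains no point that solves the equation, and so $\rho^H(\alpha,\beta)=0$. Thus $\rho^H$ is block diagonal, and its blocks are finite because $Q$ is definite.

If $\alpha\sim_H\beta$ and $\alpha-\beta\in\Gamma_H$, then $Q$ is constant along a progression of step $\alpha-\beta$, so $\alpha=\beta$. The flats $H+\alpha$ with $\alpha\sim_H0$ are therefore distinct. Call their collection the *cluster* of $H$. The clusters partition $\mathcal F$.

(a) To each cluster, with representative $H$, attach the nonnegative trigonometric polynomial
$$\sum_{\alpha,\beta\sim_H0}\rho^H(\alpha,\beta)e_{\alpha-\beta}.$$
Its coefficient at $\delta$ is the $\nu_\delta$-mass of the cluster. The sum of these polynomials is therefore an integrable function with Fourier coefficients $\nu_\delta(\mathcal F)=\lim_i\hat\psi_i(\delta)$. This function is the density of the weak limit.

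The function $|f-f_\ell|^2$ is bounded and continuous almost everywhere, so its integrals pass to this limit. Bounded convergence in $\ell$ then gives (11).

(b) A sum along part of a diagonal is bounded by the trace norm. Hence
$$\Big|\sum_{\gamma\in O}[f_\ell,\rho_i](\gamma+\alpha,\gamma+\beta)\Big|\le2\|[f,\rho_i^{1/2}]\|_2+2\|(f-f_\ell)\rho_i^{1/2}\|_2 .$$
Let $i\to\infty$, then $O\downarrow H$, then $\ell\to\infty$. The rows and columns of $\rho^H$ are finitely supported, so the result is $[f,\rho^H](\alpha,\beta)=0$.

The block of $\rho^H$ containing $\beta$ has trace equal to the $\nu_0$-mass of the cluster of $H+\beta$. In particular $\rho^H$ is a bounded operator, and it commutes with $f$.

Suppose $\epsilon=\nu_0(\{H\})=\rho^H(0,0)>0$ for some $H\ne\Gamma$. The spectral subspace of $\rho^H$ for $[\epsilon,\infty)$ is invariant under $f$, and it contains a nonzero trigonometric polynomial $u$. Only finitely many clusters have mass at least $\epsilon$. So all the frequencies of this subspace lie in finitely many cosets of $\Gamma_H$.

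Choose a nonzero $v\in\mathbb Z^r$ orthogonal to $\Gamma_H$. For almost every $y$, the functions $\tau\mapsto(f^pu)(y+\tau v)$, $p\ge0$, lie in one finite-dimensional space of trigonometric polynomials, and the one with $p=0$ is nonzero. So $f(y+\tau v)$ agrees almost everywhere with a ratio of trigonometric polynomials whose powers are linearly dependent. Such a ratio is constant.

It follows that $v\cdot\gamma=0$ for all $\gamma\in\Lambda$. This is impossible, since $\Lambda$ generates $\Gamma$. Hence $\nu_0$ is concentrated on the single flat $\Gamma$, which proves (b). ∎

*Proof of Proposition 2(a).* There are three steps.

*Step 1: construction of almost commuting states.* This is a Følner-type argument. The projection $\Pi=U^*U$ commutes with $f$ and with every $E_\lambda$. Define the diagonal operators
$$F=\max\{0,\min\{1,\,2-\sqrt Q/R\}\},\qquad S=\mathbf 1\{\sqrt Q\le2R\}.$$
By (C1), both are finite combinations of the $E_\lambda$, so they commute with $\Pi$.

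The function $b(R)=\operatorname{tr}(\Pi\,\mathbf 1\{\sqrt Q\le R\})$ lies between $1$ and $C(1+R)^r$. So there are $R_i\to\infty$ with $b(2R_i)\le2^{r+1}b(R_i)$. For $R=R_i$, put $J_i=\Pi F/\|\Pi F\|_2$, and note that $\|\Pi F\|_2^2\ge2^{-r-1}\|S\Pi\|_2^2$.

The commutator $[f,F]$ is skew-adjoint, and $(I-S)[f,F](I-S)=0$. Therefore
$$\|[f,\Pi F]\|_2\le2\|[f,F]S\Pi\|_2\le2\|[f_\ell,F]\|\,\|S\Pi\|_2+4\|(f-f_\ell)S\Pi\|_2 .$$
For fixed $\ell$, the operator norm $\|[f_\ell,F]\|$ is $O(1/R)$. Apply (11) to the shell states $S\Pi/\operatorname{tr}(S\Pi)$. Along a subsequence, this gives $\|[f,J_i]\|_2\to0$.

*Step 2: transfer to the second system.* Put $\zeta_i=UJ_i$ and $J_i'=UJ_iU^*$. The matrices $\zeta_i^*\zeta_i=J_i^2$ and $\zeta_i\zeta_i^*=J_i'^2$ commute with the respective projections $E_\lambda$ and $E'_\lambda$. Each is supported on finitely many finite level sets. By (C1), both are shell states.

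Also $[f',J_i']=U[f,J_i]U^*$. So both parts of Lemma 6 apply in both systems, along a common subsequence. Since $f'\zeta_i-\zeta_if=U[f,J_i]$, equation (11) gives
$$\eta_\ell:=\limsup_i\|f'_\ell\zeta_i-\zeta_if_\ell\|_2\to0\qquad(\ell\to\infty).$$

*Step 3: a local limit.* Draw $(\gamma',\gamma)$ with probability $|\zeta_i(\gamma',\gamma)|^2$. The two marginals are the diagonals of $J_i'^2$ and $J_i^2$. Define the random matrix
$$T_i(\alpha',\alpha)=\zeta_i(\gamma'+\alpha',\gamma+\alpha)/\zeta_i(\gamma',\gamma).$$
Every entry has second moment at most $1$. So a subsequence converges in law, in the product topology, to a random matrix $T$ with $T(0,0)=1$.

If one row of $T_i$ has nonzero entries in columns $\alpha\ne\beta$, then $Q(\gamma+\alpha)=Q(\gamma+\beta)$. By Lemma 6(b), the probability of this tends to $0$. The event that two given entries are both nonzero is open, so it has probability zero in the limit. The same holds for columns. Thus $T$ almost surely has at most one nonzero entry in each row and column.

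For each entry,
$$\mathbb E\big|(f_\ell'T_i-T_if_\ell)(\alpha',\alpha)\big|^2\le\|f'_\ell\zeta_i-\zeta_if_\ell\|_2^2 .$$
By Fatou's lemma, the corresponding expectation for $T$ is at most $\eta_\ell^2$. Each entry of $f'_\ell T$ and of $Tf_\ell$ has at most one nonzero term, so it converges as $\ell\to\infty$. A second use of Fatou's lemma shows that $T$ satisfies (4) almost surely. By Lemma 3, $T$ is almost surely a congruence.

Some fixed congruence $\theta$ occurs with positive probability. Given a finite $\Omega\subset\Gamma$, the event that all the entries $(\theta\alpha,\alpha)$, $\alpha\in\Omega$, are nonzero is open. It therefore has positive probability for $T_i$ when $i$ is large. On this event $\phi'(\gamma'+\theta\alpha)=\phi(\gamma+\alpha)$ for all $\alpha\in\Omega$, as required. ∎
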